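\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.3in]{geometry}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\phi}{\varphi}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Hidden Bits Separate Deep and Shallow\\ Neural Network Discriminators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Domingo-Enrich exhibited pairs of distributions on $\R^d$ that a three-layer ReLU network of unit path-norm distinguishes with gap $\Omega(1/d^2)$, while every two-layer network of unit path-norm has gap $O(d^2\kappa^d)$, where $\kappa=0.7698\dots$ We give an elementary proof of this theorem that improves both bounds. Each of $\lfloor d/2\rfloor$ bits is stored next to a negative uniform variable, in random order, and we condition on the parity of the bits. One ReLU layer deletes the noise, but no linear projection can. The only analytic fact required is that an interval overlaps most of a short translate of itself. We also give short proofs of the companion separation from kernel discriminators, and of the depth separation for the original Gaussian mixtures.
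\end{abstract}

\section{Introduction}

The discriminator of a generative adversarial network compares two distributions $\mu,\nu$ by looking for a network $f$ with a large \emph{gap}
\[
\Delta(f)=\E_{x\sim\mu}[f(x)]-\E_{x\sim\nu}[f(x)].
\]
Domingo-Enrich \cite[Theorems 1 and 4]{de} showed that depth helps exponentially in this task. For a certain pair of Gaussian mixtures on $\R^d$, a three-layer network of widths $O(d)$ and unit path-norm has gap at least $1/(513d^2+512d+1)$. Two-layer networks of unit path-norm have gap $O(d^2\kappa^d)$, where $\kappa=4/(3\sqrt3)=0.7698\dots$ The proof takes the Fourier transform of the ReLU as a tempered distribution and estimates the resulting principal values. \emph{Can the separation be seen directly, without harmonic analysis?} We show that it can.

Most separations between two and three layers concern approximation in $L^2$. They rest on Fourier transforms \cite{es,venturi}, spherical harmonics \cite{daniely}, Hermite expansions \cite{bgo}, or lower bounds for threshold circuits \cite{srv}. Parkinson et al.\ \cite{parkinson} transfer the result of \cite{daniely} from widths to norms. Safran \cite{safran} argues geometrically, with distributions supported at exponential radius. Zhu and Ren \cite{zr} allow unrestricted weights at polynomial radius, using Fourier inversion for a noisy parity and a rank argument over pairs of coordinates. We know of no later proof of the discriminator theorem itself. Our version of it (Section~\ref{sec:depth}) reads as follows.

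\begin{theorem}[Informal]\label{thm:inf1}
In every dimension $d$ there are probability measures $\mu_d,\nu_d$ on $[-6,1]^d$ for which a three-layer network of widths $d$ and $1$ and path-norm $1$ has gap $\Omega(d^{-3/2})$, whereas all two-layer networks of path-norm $O(1)$ have gap $O(\sqrt d\,(7/12)^{d/2})$.
\end{theorem}

Since $7/12<16/27=\kappa^2$, this contains the main theorem of \cite{de}. The proof consists of two short lemmas and one iteration, and it gains its simplicity from a new choice of measures. The formal statement \cite[Theorem 4]{de} names the Gaussian mixtures, so Appendix~\ref{app} proves it for those measures too.

Several ingredients have precedents. Conditioning on a parity, and recovering it by counting, is the plan of \cite{de}. That parity multiplies statistical distances is the XOR lemma of Sahai and Vadhan \cite{sv}. The closest use of this idea that we know is \cite[Section 4.1]{cw}, where noisy bits conditioned on their parity have exponentially close projections in a restricted set of directions; another direction still reads the parity exactly. Niles-Weed and Shkrob \cite{nws}, building on Carlier, Figalli, M\'erigot and Wang, hide a perturbation from all projections by mixing flat pieces with many different normals. Our planar block is a version of this with two normals. It also resembles the selector construction of Krause and Pudl\'ak \cite{kp}, which hides each bit in one of two positions. Functions of $\sum_j(x_j)_+$ appear as hard targets in \cite{venturi}, and the correlation of a ReLU with parity is studied in \cite{ahs}. What we add is the particular block, a bit and a negative uniform variable in random order, for which both halves of the separation are immediate.

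The second result of \cite{de} compares two-layer networks with the unit ball of the associated reproducing kernel Hilbert space (RKHS) $\mathcal H$. The gaps there are $\Omega(1/(d\log d))$ and $O(de^{-(\sqrt d-1)^2/16})$. One of our two lemmas, together with the standard orthogonality argument against kernel methods \cite{dm,kms}, gives the following (Section~\ref{sec:rkhs}).

\begin{theorem}[Informal]\label{thm:inf2}
In every dimension $d$ there are probability measures on $[-1,1]^d$ for which a single neuron of path-norm at most $1$ has gap at least $1/d$, whereas the unit ball of $\mathcal H$ has gap $O(d^{1/4}2^{-d/2})$.
\end{theorem}

\section{Framework}

\paragraph{Notation.} We write $t_+=\max\{t,0\}$, $\|\cdot\|$ for the Euclidean norm, and $\|h\|_\infty=\sup_t|h(t)|$. A neuron is a function $\phi_{\theta,b}(x)=(\langle\theta,x\rangle-b)_+$.

\paragraph{Neural networks and path-norms.} We use the classes of \cite{de}. The class $\mathcal F_{3L}$ consists of the networks
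\[
w_0+\sum_{i=1}^{m_2}w_i\Big(W_{i,0}+\sum_{j=1}^{m_1}W_{i,j}\,\phi_{\theta_j,b_j}\Big)_+
\]
whose path-norm $|w_0|+\sum_i|w_i|\big(|W_{i,0}|+\sum_j|W_{i,j}|\,\|(\theta_j,b_j)\|\big)$ is at most $1$. The numbers $m_1,m_2$ are the widths. The class $\mathcal F_{2L}$ consists of the networks $w_0+\sum_iw_i\phi_{\theta_i,b_i}$, of any width, with $\sum_i|w_i|\,\|\theta_i\|\le1$. Its biases are free, so it contains all two-layer networks whose path-norm with bias, $|w_0|+\sum_i|w_i|\,\|(\theta_i,b_i)\|$, is at most $1$.

\paragraph{The RKHS.} Let $\tau=\mathrm{Unif}(\mathbb S^{d-1})\otimes\mathcal N(0,1)$. The space $\mathcal H$ consists of the functions $\int\phi_{\theta,b}\,g(\theta,b)\,d\tau$ with $g\in L^2(\tau)$, normed by the least possible $\|g\|_{L^2(\tau)}$. Its unit ball is $\mathcal F_{\mathcal H}$.

\paragraph{Integral probability metrics.} For a class $\mathcal F$, put $d_{\mathcal F}(\mu,\nu)=\sup_{f\in\mathcal F}|\Delta(f)|$. The gap is linear and vanishes on constants, and the ReLU is positively homogeneous. Hence
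\begin{equation}\label{eq:ipm}
d_{\mathcal F_{2L}}(\mu,\nu)=\sup_{\|\theta\|=1,\ b\in\R}|\Delta(\phi_{\theta,b})|.
\end{equation}

\section{Separating three-layer from two-layer discriminators}\label{sec:depth}

\paragraph{The pair $(\mu_d,\nu_d)$.} Let $d\ge4$ and $k=\lfloor d/2\rfloor$. For $i=1,\dots,k$, draw a fair bit $S_i\in\{0,1\}$, a uniform variable $U_i\in[-6,0]$ and a fair coin, all independently. Set
\[
P_i=\begin{cases}(S_i,U_i)&\text{on heads},\\ (U_i,S_i)&\text{on tails}.\end{cases}
\]
Let $X=(P_1,\dots,P_k)\in\R^d$, with a last coordinate $0$ appended when $d$ is odd, and let $N=S_1+\dots+S_k$. Define $\mu_d$ and $\nu_d$ as the laws of $X$ given that $N$ is even and odd, respectively. Both events have probability $1/2$, so
\begin{equation}\label{eq:gap}
\Delta(f)=2\,\E\big[(-1)^Nf(X)\big].
\end{equation}

\subsection{Upper bound for two layers}

A linear form must choose its two coefficients on $P_i$ without seeing the coin. Half of the time the larger coefficient lands on the noise, which then masks the bit.

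\begin{lemma}\label{lem:block}
For every $a\in\R^2$ and every bounded Borel function $h:\R\to\R$,
\[
\big|\E\big[(-1)^{S_i}h(\langle a,P_i\rangle)\big]\big|\le\tfrac7{12}\|h\|_\infty .
\]
\end{lemma}

\begin{proof}
By symmetry we may assume $|a_1|\le|a_2|$, and write $a_1=ra_2$ with $|r|\le1$. On heads, $\langle a,P_i\rangle=a_2(U_i+rS_i)$, so the conditional expectation equals
\[
\frac1{12}\left(\int_{-6}^{0}h(a_2u)\,du-\int_{-6+r}^{r}h(a_2u)\,du\right).
\]
The integrals cancel outside a set of length $2|r|\le2$, so this is at most $\|h\|_\infty/6$ in absolute value. On tails we use the trivial bound $\|h\|_\infty$. The average of $1/6$ and $1$ is $7/12$.
\end{proof}

These losses multiply over the $k$ blocks.

\begin{proposition}\label{prop:upper}
For every $\theta\in\R^d$ and every bounded Borel function $h:\R\to\R$,
\begin{equation}\label{eq:xor}
\big|\E\big[(-1)^Nh(\langle\theta,X\rangle)\big]\big|\le(7/12)^k\|h\|_\infty .
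\end{equation}
Consequently, $d_{\mathcal F_{2L}}(\mu_d,\nu_d)\le9\sqrt d\,(7/12)^k$.
\end{proposition}

\begin{proof}
Average out one block at a time: put $h_0=h$ and
\[
h_i(t)=\E\big[(-1)^{S_i}\,h_{i-1}\big(t+\langle(\theta_{2i-1},\theta_{2i}),P_i\rangle\big)\big].
\]
Lemma~\ref{lem:block}, applied to $h_{i-1}(t+\cdot)$, gives $\|h_i\|_\infty\le\frac7{12}\|h_{i-1}\|_\infty$. By independence, the expectation in \eqref{eq:xor} is $h_k(0)$. This proves \eqref{eq:xor}.

If $\|\theta\|=1$, then $|\langle\theta,X\rangle|\le\|X\|\le R:=\sqrt{37k}$. Take $h(t)=(t-b)_+-(-b)_+$ on $[-R,R]$ and $h=0$ elsewhere. Then $\|h\|_\infty\le R$, and $h(\langle\theta,X\rangle)$ differs from $\phi_{\theta,b}(X)$ by a constant. So \eqref{eq:gap} and \eqref{eq:xor} give $|\Delta(\phi_{\theta,b})|\le2R(7/12)^k$. We conclude by \eqref{eq:ipm} and $2R\le9\sqrt d$.
\end{proof}

\subsection{Lower bound for three layers}

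\paragraph{The discriminator.} The ReLU keeps the bits and deletes the noise, whatever their order. Thus $\sum_j(X_j)_+=N$. Put $m=\lfloor k/2\rfloor$ and
\begin{equation}\label{eq:F}
F(x)=\frac1{d+m}\Big(\sum_{j=1}^d(x_j)_+-m\Big)_+ .
\end{equation}
This network has widths $d$ and $1$ and path-norm exactly $1$, and $F(X)=(N-m)_+/(d+m)$.

\paragraph{Computing its gap.} Let $p_n=2^{-n}\binom n{\lfloor n/2\rfloor}$ be the largest probability in the law of a sum of $n$ fair bits. The trivial bound $p_n\ge1/(n+1)$ would already give the order $d^{-2}$ of \cite{de}. We use the standard bound $p_n\ge1/\sqrt{2n+2}$.\footnote{We have $p_0=1$ and $p_{2r-1}=p_{2r}=\prod_{j=1}^r(1-\frac1{2j})$. Using $(1-\frac1{2j})^2\ge\frac{j-1}j$ for $j\ge2$ gives $p_{2r}^2\ge\frac1{4r}$.}

\begin{lemma}\label{lem:parity}
If $N$ is a sum of $k\ge2$ independent fair bits and $m=\lfloor k/2\rfloor$, then
\[
\big|\E\big[(-1)^N(N-m)_+\big]\big|=\frac{p_{k-2}}4\ge\frac1{4\sqrt{2k}} .
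\]
\end{lemma}

\begin{proof}
Given that the last $k-2$ bits sum to $j$, the expectation over the first two is
\[
\frac{(-1)^j}4\big[(j-m)_+-2(j+1-m)_++(j+2-m)_+\big].
\]
The bracket is $1$ for $j=m-1$ and $0$ for every other integer $j$. The value $j=m-1=\lfloor(k-2)/2\rfloor$ has probability $p_{k-2}$.
\end{proof}

We can now state Theorem~\ref{thm:inf1} formally.

\begin{theorem}\label{thm:main}
For every $d\ge1$ there are probability measures $\mu_d,\nu_d$ on $[-6,1]^d$, and a three-layer network $F$ of widths $d$ and $1$ and path-norm $1$, such that
\begin{align*}
d_{\mathcal F_{2L}}(\mu_d,\nu_d)&\le9\sqrt d\,(7/12)^{\lfloor d/2\rfloor}\le12\sqrt d\,\kappa^d,\\
d_{\mathcal F_{3L}}(\mu_d,\nu_d)&\ge|\Delta(F)|\ge\frac2{5d^{3/2}} .
\end{align*}
\end{theorem}

\begin{proof}
Let $d\ge4$. The first line follows from Proposition~\ref{prop:upper}, since $(7/12)^{\lfloor d/2\rfloor}\le\kappa^{d-1}$ and $\kappa>3/4$. By \eqref{eq:gap} and Lemma~\ref{lem:parity}, $|\Delta(F)|\ge1/(2(d+m)\sqrt{2k})$. The second line follows because $m\le d/4$ and $2k\le d$.

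For $d\le3$, take the point masses at $e_1$ and $0$, and the network \eqref{eq:F} with $m=0$. Then $\Delta(F)=1/d$ and $d_{\mathcal F_{2L}}\le1$, which suffices.
\end{proof}

\section{Separating two-layer from RKHS discriminators}\label{sec:rkhs}

\paragraph{The pair $(\mu_d,\nu_d)$.} Keep $d\ge4$, $k=\lfloor d/2\rfloor$ and $m=\lfloor k/2\rfloor$. Let $Y$ be uniform on $\{-1,1\}^d$, and let $N$ count the negative entries among $Y_1,\dots,Y_k$. In this section $\mu_d$ and $\nu_d$ are the laws of $Y$ given that $N$ is even and odd. Thus $\Delta(f)=2\,\E[Y_1\cdots Y_k\,f(Y)]$.

\paragraph{Upper bound for the RKHS.} The measure $\tau$ treats all sets of $k$ coordinates alike, and a neuron cannot correlate with many of their parities at once.

\begin{proposition}\label{prop:rkhs}
We have $d_{\mathcal F_{\mathcal H}}(\mu_d,\nu_d)\le4d^{1/4}2^{-d/2}$.
\end{proposition}

\begin{proof}
For $A\subseteq\{1,\dots,d\}$ with $|A|=k$, let $c_A(\theta,b)=\E[\phi_{\theta,b}(Y)\prod_{j\in A}Y_j]$. Since $\tau$ is invariant under permutations of the coordinates of $\theta$, the number $I=\int c_A^2\,d\tau$ does not depend on $A$. The products $\prod_{j\in A}Y_j$ are orthonormal, so Bessel's inequality gives
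\[
\binom dk I\le\int\E\big[(\langle\theta,Y\rangle-b)^2\big]\,d\tau=\int(1+b^2)\,d\tau=2 .
\]
By Cauchy--Schwarz, $d_{\mathcal F_{\mathcal H}}^2\le\int\Delta(\phi_{\theta,b})^2\,d\tau=4I\le8/(2^dp_d)\le16\sqrt d\,2^{-d}$.
\end{proof}

\paragraph{Lower bound for two layers.} Since $k-2m\in\{0,1\}$, the neuron
\[
G(x)=\frac{(k-2m-x_1-\dots-x_k)_+}{\sqrt{k+1}}
\]
has path-norm at most $1$, bias included. We have $G(Y)=2(N-m)_+/\sqrt{k+1}$, so Lemma~\ref{lem:parity} gives $|\Delta(G)|\ge1/\sqrt{2k(k+1)}\ge1/d$. For $d\le3$, the point masses at $e_1$ and $0$ satisfy both bounds, with $G(x)=(x_1)_+$, because then $\Delta(G)=1$ and $d_{\mathcal F_{\mathcal H}}\le1$. This proves Theorem~\ref{thm:inf2}, and hence \cite[Theorem 2]{de}. Our witnesses differ from the sinusoidal densities used there.

\section{Discussion}

\paragraph{What has been removed from the proof?} The two-layer bound of \cite{de} needs a Fourier slice formula for tempered distributions, the transform of the ReLU, an estimate for principal values, bounds on two derivatives of a $d$-fold product, a numerical maximization, and a separate argument for large biases. Lemma~\ref{lem:block} and its iteration replace all of these. The three-layer bound of \cite{de} needs an implicitly defined variance, Gaussian tails, and a sawtooth network analyzed according to $d$ modulo $4$. Here the bits are counted without error, and one neuron replaces the sawtooth.

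\paragraph{Why the interval $[-6,0]$?} Noise on $[-L,0]$ gives the factor $(1+1/L)/2$ in Lemma~\ref{lem:block}, so every $L>1$ yields an exponential separation. The smallest integer that brings this factor below $\kappa^2$ is $6$.

\paragraph{Can the measures have smooth densities?} Yes. In Section~\ref{sec:depth}, replace $X$ by $X+\eta Z$, where $Z$ is an independent standard Gaussian vector. Conditionally on $Z$ this only shifts the bias of a neuron, so the two-layer bound is unchanged. Since $|F(x)-F(y)|\le\frac1d\sum_j|x_j-y_j|$, the gap of $F$ changes by at most $2\eta$. For $\eta=d^{-3/2}/10$ it remains at least $d^{-3/2}/5$.

\paragraph{What about other activations?} This question is raised in \cite[Section 5]{de}. Inequality \eqref{eq:xor} says that all one-dimensional projections of $\mu_d$ and $\nu_d$ are exponentially close in total variation, so it applies to every bounded Borel activation. The two-layer bound also holds for every $1$-Lipschitz activation $\psi$: in the proof of Proposition~\ref{prop:upper}, use $h(t)=\psi(t-b)-\psi(-b)$ on $|t|\le R\|\theta\|$. For the leaky ReLU $\psi(t)=\max\{t,\lambda t\}$ with $0<\lambda<1$, the three-layer bound persists up to a constant factor and with doubled widths, because $t_+=(\psi(t)+\lambda\psi(-t))/(1-\lambda^2)$.

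\begin{thebibliography}{99}

\bibitem{ahs} N.~Ardeshir, D.~Hsu and C.~Sanford. Intrinsic dimensionality and generalization properties of the $\mathcal R$-norm inductive bias. COLT, 2023. arXiv:2206.05317.

\bibitem{bgo} C.~Bortolotto, F.~Ganacim and R.~I. Oliveira. Depth separation for neural networks under Gaussian measure. arXiv:2610.28800.

\bibitem{daniely} A.~Daniely. Depth separation for neural networks. COLT, 2017.

\bibitem{dm} A.~Daniely and E.~Malach. Learning parities with neural networks. NeurIPS, 2020.

\bibitem{de} C.~Domingo-Enrich. Depth and feature learning are provably beneficial for neural network discriminators. COLT, PMLR 178:421--447, 2022. Numbering follows arXiv:2112.13867.

\bibitem{es} R.~Eldan and O.~Shamir. The power of depth for feedforward neural networks. COLT, 2016.

\bibitem{kms} P.~Kamath, O.~Montasser and N.~Srebro. Approximate is good enough: probabilistic variants of dimensional and margin complexity. COLT, 2020. arXiv:2003.04180.

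\bibitem{kp} M.~Krause and P.~Pudl\'ak. On the computational power of depth-2 circuits with threshold and modulo gates. \emph{Theoretical Computer Science} 174, 1997.

\bibitem{nws} J.~Niles-Weed and J.~Shkrob. Nearly sharp comparison results for sliced and max-sliced Wasserstein distances. arXiv:2608.13374.

\bibitem{parkinson} S.~Parkinson, G.~Ongie, R.~Willett, O.~Shamir and N.~Srebro. Depth separation in norm-bounded infinite-width neural networks. COLT, 2024. arXiv:2402.08808.

\bibitem{safran} I.~Safran. Every layer counts: an exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877.

\bibitem{srv} I.~Safran, D.~Reichman and P.~Valiant. Depth separations in neural networks: separating the dimension from the accuracy. COLT, 2025. arXiv:2402.07248.

\bibitem{sv} A.~Sahai and S.~Vadhan. Manipulating statistical difference. In \emph{Randomization Methods in Algorithm Design}, DIMACS Series 43, 251--270, 1999.

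\bibitem{cw} \emph{Sharp stability for restricted Cram\'er--Wold projections}. Preprint, arXiv:2612.32456.

\bibitem{venturi} L.~Venturi, S.~Jelassi, T.~Ozuch and J.~Bruna. Depth separation beyond radial functions. \emph{Journal of Machine Learning Research} 23(122), 2022.

\bibitem{zr} Z.~Zhu and J.~Ren. Depth separation and sharp approximation bounds under product distributions. arXiv:2612.41251.

\end{thebibliography}

\appendix

\section{The original Gaussian mixtures}\label{app}

Nothing above depends on this appendix. Here we keep two ideas of \cite{de}: the bound $\kappa$ on each factor of the characteristic function, and the sawtooth discriminator. One classical, absolutely convergent integral takes the place of the distribution theory.

\paragraph{The pair $(\mu_d,\nu_d)$.} Let $\varepsilon,\varepsilon'$ be uniform on $\{-1,1\}^d$ and let $Z$ be a standard Gaussian vector, all independent. Put
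\[
X=\varepsilon+\tfrac12\varepsilon'+\sigma Z,\qquad\chi=\varepsilon_1\cdots\varepsilon_d,\qquad\text{where}\quad\frac{8\sigma}{\sqrt{2\pi}}\,e^{-1/(128\sigma^2)}=\frac1{8d}.
\]
The variable $\varepsilon_j+\varepsilon_j'/2$ is uniform on $\{\pm\frac12,\pm\frac32\}$ and has sign $\varepsilon_j$. So the laws $\mu_d,\nu_d$ of $X$ given $\chi=1$ and $\chi=-1$ are exactly the measures of \cite[Theorem 4]{de}, and $\Delta(f)=2\,\E[\chi f(X)]$.

\begin{theorem}
For these measures and all $d\ge1$, we have $d_{\mathcal F_{2L}}(\mu_d,\nu_d)\le3\kappa^d$ and $d_{\mathcal F_{3L}}(\mu_d,\nu_d)\ge1/(25d^2)$. A network of widths $2d$ and $d$ witnesses the second bound.
\end{theorem}

\begin{proof}
\emph{Upper bound.} For $d=1$ the measures are translates by $2$, so $d_{\mathcal F_{2L}}\le2<3\kappa$. Let $d\ge2$, $\|\theta\|=1$ and $V=\langle\theta,X\rangle-b$. Then $\E[\chi]=\E[\chi V]=0$. The identities $2v_+=v+|v|$ and $|v|=\frac2\pi\int_0^\infty(1-\cos tv)\,t^{-2}\,dt$ give
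\[
\Delta(\phi_{\theta,b})=\E\big[\chi|V|\big]=-\frac2\pi\int_0^\infty\E[\chi\cos tV]\,\frac{dt}{t^2}.
\]
Fubini's theorem applies because $1-\cos tv\ge0$ and $\E|V|<\infty$. By independence,
\[
\big|\E[\chi\cos tV]\big|\le\big|\E[\chi e^{itV}]\big|\le\prod_{j=1}^d\big|\sin(t\theta_j)\cos(t\theta_j/2)\big| .
\]
Each factor is at most $t$. It also equals $2s(1-s^2)$ for $s=|\sin(t\theta_j/2)|$, and this cubic has maximum $\kappa$ on $[0,1]$, at $s=1/\sqrt3$. Therefore
\[
|\Delta(\phi_{\theta,b})|\le\frac2\pi\,\kappa^{d-2}\int_0^\infty\frac{\min\{t,\kappa\}^2}{t^2}\,dt=\frac4\pi\,\kappa^{d-1}\le3\kappa^d ,
\]
and \eqref{eq:ipm} gives the claim.

\emph{Lower bound.} Define
\[
M(x)=\sum_{j=1}^d\Big[\big(\tfrac12-2x_j\big)_+-\big(-\tfrac12-2x_j\big)_+\Big],\qquad
T(t)=1-2t_+-4\sum_{i=1}^{d-1}(-1)^i(t-i)_+ .
\]
The $j$th term of $M$ lies in $[0,1]$. It equals $1$ for $x_j\le-\frac14$ and $0$ for $x_j\ge\frac14$. On $[0,d]$, the function $T$ interpolates linearly between the values $T(i)=(-1)^i$. Hence $|T\circ M|\le1$ everywhere, and $T(M(X))=\chi$ whenever all $|\sigma Z_j|\le\frac18$.

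By the tail bound $\Pr(Z_j>z)\le e^{-z^2/2}/(z\sqrt{2\pi})$ and the choice of $\sigma$, this event fails with probability at most $2d\cdot\frac1{8d}=\frac14$. Thus $\Delta(T\circ M)\ge2(\frac34-\frac14)=1$. The network $T\circ M$ has widths $2d$ and $d$, and path-norm at most $1+4d(d+\sqrt{17}\,d)\le25d^2$. Dividing it by $25d^2$ finishes the proof.
\end{proof}

\end{document}
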